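# Coherent Active Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Active inference takes two inputs from a machine learning model: a prediction of each label and a probability of collecting it. We ask whether these inputs can contradict each other, and whether the contradiction can be turned into precision before any label is seen. For binary labels, both answers are yes. Unless the standard deviations implied by the predictions are proportional to the sampling probabilities, an explicit change of both inputs lowers the variance by the same known amount for every possible set of labels. The change preserves the budget and unbiasedness, and it needs no pilot data or calibration assumption. In particular, with a typical probabilistic classifier, both prediction-powered inference and standard active inference are inadmissible. For any compact label set and any generalized linear model, we show that the largest gain an unbiased procedure can guarantee equals the smallest gain of an oracle that knows the label distribution. We also characterize when the gain survives power tuning and fixed-size sampling, and we show, with sharp exponents, that it can be an unbounded factor.

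## 1 Introduction

When labels are expensive, a predictive model can stretch the budget in two ways. It can fill in the labels that are not collected, as in prediction-powered inference (PPI) [1], and it can decide which labels to collect. Active inference, introduced by Zrnic and Candès [20], does both. Its intervals remain valid for a poor model, but their width can suffer: a model that is confidently wrong steers the budget away from its own mistakes. Moving the budget is therefore regarded as a bet on the model, to be hedged by mixing with uniform sampling or checked against pilot labels [9, 20].

The two uses of the model are usually designed separately. Yet each makes a claim about the unobserved label. The prediction is a claim about its mean. The sampling probability, read through the oracle rule of [20], is a claim about its standard deviation, up to a common factor. The distribution of a binary label has only one parameter, so these claims can be incompatible. If the predictions and the sampling rule cannot both be right, can we improve on them without knowing which is wrong?

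We show that we can. Call the two inputs *coherent* if some label distribution agrees with both. Every incoherent pair can be repaired using the unlabeled data alone. The repaired estimator has strictly smaller variance at the given sample size, whatever the labels are. For the mean of a binary label, the reduction is a number that can be computed in advance, and no unbiased procedure, batch or sequential, dominates the repaired one. Applied to PPI, this gives a nonuniform sampling scheme that wins even when the model's confidence is entirely misplaced.

The phenomenon requires predictions that are not themselves possible labels, such as class probabilities or expected ratings. The gain ranges from a few percent for diffuse predictions to an arbitrarily large factor for sharp ones.

## 2 Problem description

We observe instances $X_1,\dots,X_n$. Their labels $y=(y_1,\dots,y_n)$ are unobserved and lie in a known compact set $\mathcal Y\subset\mathbb R$ with at least two points. Unless stated otherwise, we condition on the instances and labels, so that all randomness comes from label collection. We write $\langle b\rangle=\frac1n\sum_i b_i$ for an average over the pool, and $w(q)=1/q-1$.

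A *pair* $(f,\pi)$ consists of predictions $f_i\in\mathbb R$ and sampling probabilities $\pi_i\in(0,1]$. Its active estimator of the mean is

$$
\hat\theta=\langle\tilde y\rangle,\qquad \tilde y_i=f_i+(y_i-f_i)\frac{\xi_i}{\pi_i},
$$

where the labeling decisions $\xi_i\sim\mathrm{Bern}(\pi_i)$ are independent. We fix a *baseline* pair with $0<\pi_i<1$ and budget $n_b=\sum_i\pi_i$, and set $w_i=w(\pi_i)$ and $p=n_b/n$. The uniform rule $\pi_i=p$ gives PPI.

We compare the baseline with a much larger class. A *procedure* collects labels one at a time, choosing each index from a random seed and the labels seen so far. It then stops and reports an estimate. For every $y\in\mathcal Y^n$, it must be unbiased for $\langle y\rangle$ and collect at most $n_b$ labels in expectation. Its *risk* is $R(y)=n\operatorname{Var}(\hat\theta\mid y)$. For the baseline,

$$
R_{f,\pi}(y)=\frac1n\sum_{i=1}^n w_i(y_i-f_i)^2. \tag{1}
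$$

One procedure *dominates* another if its risk is never larger and is smaller for some $y$. A procedure is *admissible* if none dominates it. The *guaranteed gain* of a procedure is

$$
\inf_{y\in\mathcal Y^n}\{R_{f,\pi}(y)-R(y)\}.
$$

These comparisons carry over to population targets. If the $(X_i,Y_i)$ are i.i.d., then $n\operatorname{Var}(\hat\theta)=\operatorname{Var}(Y)+\mathbb E[R(Y_1,\dots,Y_n)]$. A guaranteed gain therefore lowers the variance for $\theta^*=\mathbb E[Y]$ under every distribution of $Y$ given $X$.

## 3 Related work

The closest work seeks to make active inference safe. Li, Zrnic and Candès [9] interpolate between an active rule and the uniform rule. Their estimator is asymptotically no worse than either, provided the best interpolation is estimated consistently, which they do from labeled data. Skalnes and Oberst [16] keep the predictions and inclusion probabilities, and show that a fixed-size design is never worse than independent sampling. We change the predictions and the probabilities together. This yields a strict finite-sample improvement without labels, and Section 6 shows that a gain remains against fixed-size baselines.

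Sampling in proportion to the standard deviation goes back to Neyman [12]. The version for predicted Bernoulli probabilities appears in recent work on active inference [10, 19], and it is optimal when the model is correct. Our conclusion makes no assumption about the model: with probabilistic predictions, every other rule is inadmissible.

In survey sampling, the active estimator is the generalized difference estimator [3]. Joint admissibility of a design and an estimator is studied in [11, 14, 15]. The general link between admissibility and Bayes optimality is due to Wald [18]. We borrow the word "coherent" from de Finetti [4], who showed that incoherent forecasts are dominated under squared error. To our knowledge, the repair below, the value of its gain, and the resulting criteria are new.

Our lower bounds use the inequality of Godambe and Joshi [6], extended to sequential sampling by an orthogonality argument familiar from decision trees [13]. The joint convexity used for Theorem 2 has a counterpart in importance sampling with control variates [8].

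## 4 Warm-up: the mean of a binary label

Code the labels as $\pm1$ and let $f_i\in[-1,1]$, so that the classifier assigns probability $(1+f_i)/2$ to the label $1$. Since $y_i^2=1$, a term of (1) equals

$$
w_i(1+f_i^2)-2w_if_i\,y_i .
$$

The label interacts with our choices only through the product $w_if_i$. We can therefore replace $\pi_i$ by any $q_i\in(0,1)$ and hold this product fixed, by using the prediction

$$
g_i=\frac{w_i}{w(q_i)}\,f_i. \tag{2}
$$

In words, we shrink the prediction where we sample less and stretch it where we sample more. If $f_i=0$, we also allow $q_i=1$, with $g_i=0$. For every $y$,

$$
R_{f,\pi}(y)-R_{g,q}(y)=\frac1n\sum_{i=1}^n\gamma_i(q_i),\qquad
\gamma_i(q)=w_i(1+f_i^2)-w(q)-\frac{w_i^2f_i^2}{w(q)}. \tag{3}
$$

The right side contains no labels. Under (2), any two sampling rules can be compared exactly before the data are collected.

Each $\gamma_i$ is strictly concave, vanishes at $\pi_i$, and satisfies

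$$
\gamma_i'(q_i)=\frac1{q_i^2}-\frac{w_i^2f_i^2}{(1-q_i)^2}=\frac{1-g_i^2}{q_i^2}. \tag{4}
$$

Thus the marginal value of budget at point $i$ is $(1-f_i^2)/\pi_i^2$. We call $(f,\pi)$ *coherent* if this value is the same for all $i$. Otherwise, moving a little budget toward points with a larger value reduces the risk.

**Theorem 1** (Repair for binary labels). *Suppose the predictions are not all $\pm1$. Then $(f,\pi)$ is admissible if and only if it is coherent.*

*If it is incoherent, the right side of (3) has a unique maximizer $q$ subject to $\sum_iq_i=n_b$, with value $\Gamma>0$. With $g$ as in (2):*

1. *$R_{g,q}(y)=R_{f,\pi}(y)-\Gamma$ for every $y\in\{-1,1\}^n$;*
2. *$|g_i|<1$ and $q_i=\min\{1,\sqrt{(1-g_i^2)/\lambda}\}$ for some $\lambda>0$, and $q_i\ge\min_j\pi_j/\sqrt2$;*
3. *$(g,q)$ is admissible. In particular, no procedure guarantees a gain larger than $\Gamma$.*

To compute the repair, solve $\gamma_i'(q_i)=\lambda$ for each $i$, capping $q_i$ at one, and adjust $\lambda$ to meet the budget. Both steps are monotone one-dimensional searches.

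The standard rules are incoherent. The classification uncertainty of [20] is $1-|f_i|$ in our coding, so mixing it with the uniform rule gives

$$
\pi_i=\alpha-\alpha'|f_i|,\qquad \alpha>\alpha'\ge0. \tag{5}
$$

Coherence is then a nontrivial quadratic equation in $|f_i|$. It fails whenever $|f_i|$ takes three values, and for PPI whenever it takes two.

For PPI with $p\le1/2$, there is also an improvement in closed form. Take $q_i=p(1+\delta_i)$ with $\delta_i=(\langle f^2\rangle-f_i^2)/5$. Since $|\delta_i|\le1/5$ and $w(p)\ge1$,

$$
p\,\gamma_i(q_i)=\frac{\delta_i}{1+\delta_i}-\frac{\delta_if_i^2}{1-\delta_i/w(p)}\ \ge\ \delta_i(1-f_i^2)-\tfrac52\delta_i^2 .
$$

Averaging shows that $\operatorname{Var}(\hat\theta)$ falls by at least $(\langle f^4\rangle-\langle f^2\rangle^2)/(10n_b)$.

Both inputs must change in order to dominate PPI. If the labels have means $f_i/2$, then $\mathbb E(y_i-f_i)^2=1$ for all $i$. By Jensen's inequality, any other rule with the same predictions is then strictly worse on average. If the labels have means $f_i$, any other predictions with the same rule are strictly worse.

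The repaired estimator supports the usual confidence interval, with a strictly smaller limiting width.

**Proposition 1.** *Let $(X_i,Y_i)$ be i.i.d., and let $f_i=f(X_i)$ and $\pi_i=\pi(X_i)$ for fixed functions with $\pi\ge\kappa>0$. Suppose $(1-f(X)^2)/\pi(X)^2$ is not almost surely constant. Then $\Gamma$ converges almost surely to some $\Gamma_\infty>0$ that does not depend on the distribution of $Y$ given $X$. The repaired estimator satisfies*

$$
\sqrt n(\hat\theta-\theta^*)\xrightarrow{d}\mathcal N(0,\sigma_*^2-\Gamma_\infty),
$$

*where $\sigma_*^2$ is the asymptotic variance of the baseline. The empirical variance of the repaired increments is consistent for $\sigma_*^2-\Gamma_\infty$.*

Identity (3) also extends to several classes. Code the classes as unit vectors forming a regular simplex centered at the origin, and measure risk by the trace of the covariance. Then (3) holds with $\|f_i\|^2$ in place of $f_i^2$, so a gain is guaranteed whenever $(1-\|f_i\|^2)/\pi_i^2$ is not constant.

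## 5 General labels and generalized linear models

For a general label set the labels no longer cancel, but the best guaranteed gain can still be found exactly. We treat means and generalized linear models (GLMs) together.

A GLM has loss $\ell_\theta(x,y)=-yx^\top\theta+\psi(x^\top\theta)$. Let $x_i\in\mathbb R^d\setminus\{0\}$ be the regressors, with $M=\langle xx^\top\rangle\succ0$. The mean corresponds to $x_i=1$. The active loss of [20] depends on the labels only through $\langle x\tilde y\rangle$. We therefore consider procedures that are unbiased for $\langle xy\rangle$, and let $R(y)$ be $n$ times the covariance matrix. The baseline has

$$
R_{f,\pi}(y)=\frac1n\sum_{i=1}^n w_i(y_i-f_i)^2x_ix_i^\top .
$$

The guaranteed gain is now the largest $t$ such that $R(y)\preceq R_{f,\pi}(y)-tM$ for all $y$.

For i.i.d. data, the gradient of the estimated loss at $\theta^*$ has covariance $(\operatorname{Var}(\nabla\ell_{\theta^*})+\mathbb E R)/n$. This is the middle factor of the sandwich covariance. A positive gain thus benefits every coefficient at once, for every $\psi$, without knowledge of $\theta^*$ or the Hessian.

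Let $A\succeq0$ with $\operatorname{tr}(AM)=1$ be a weighting of the coordinates, and put $a_i=x_i^\top Ax_i$. Let $P=(P_1,\dots,P_n)$ be distributions on $\mathcal Y$, with means $\mu_i$ and variances $\sigma_i^2$. An oracle that knows $(A,P)$ predicts $\mu_i$ and samples optimally. It lowers the expectation of $\operatorname{tr}(AR)$ by

$$
\Phi(A,P)=\frac1n\sum_i a_iw_i\{\sigma_i^2+(\mu_i-f_i)^2\}-\inf_q\frac1n\sum_i a_i\sigma_i^2\,w(q_i),
$$

where the infimum is over $q\in(0,1]^n$ with $\sum_iq_i\le n_b$.

**Theorem 2** (Largest guaranteed gain). *The largest guaranteed gain over all procedures is*

$$
\Gamma=\min_{A,P}\Phi(A,P),
$$

*and it is attained by a pair $(g,q)$. Moreover, $\Gamma=0$ if and only if there are $A$, $P$ and $\lambda\ge0$ such that*

$$
a_i(\mu_i-f_i)=0\quad\text{and}\quad a_i\sigma_i^2=\lambda\pi_i^2\qquad\text{for all }i. \tag{6}
$$

In the worst case, then, neither sequential sampling nor knowledge of the label distribution adds to what one batch can guarantee. Condition (6) is the general form of coherence. The proof shows that finding the best pair is a convex problem in the variables $w(q_i)$ and $w(q_i)g_i$.

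**Example 1** (Logistic regression). Let $\mathcal Y=\{-1,1\}$ and $|f_i|<1$. Recoding to $\{0,1\}$ only rescales the risks. Then $\Gamma>0$ unless $\pi_i^2/(1-f_i^2)=x_i^\top Bx_i$ for all $i$ and a single matrix $B\succeq0$. This is a system of $n$ equations in $d(d+1)/2$ unknowns.

**Example 2** (Mean rating). Let $\mathcal Y=\{1,\dots,K\}$ and $f_i\in[1,K]$. A rating with mean $f_i$ can have any variance between $(f_i-\lfloor f_i\rfloor)(\lceil f_i\rceil-f_i)$ and $(f_i-1)(K-f_i)$. A positive gain over PPI can be guaranteed exactly when these $n$ intervals have no common point. On a five-point scale, one prediction of $2.5$ and one of $4.95$ suffice.

**Example 3** (Predictions that are possible labels). If every $f_i\in\mathcal Y$, then (6) holds with point masses and $\lambda=0$. No positive gain can be guaranteed for hard classifications, or for labels that fill an interval containing the predictions.

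## 6 Tuned and fixed-size baselines

One might suspect that the repair only recovers what is lost to a random sample size or to untuned predictions. We show that the effect is separate. Labels in this section are $\pm1$.

**An exact fixed-size example.** Draw $n_b$ indices $I_t$ independently, with probabilities $\rho_i/n$, where $\rho_i>0$, $\langle\rho\rangle=1$ and $\langle\rho f\rangle=\langle f\rangle$. The estimator

$$
\langle f\rangle+\frac1{n_b}\sum_{t=1}^{n_b}\Big(\frac{y_{I_t}}{\rho_{I_t}}-f_{I_t}\Big)
$$

is unbiased, and $\rho\equiv1$ gives PPI with a fixed number of draws. Its variance, multiplied by $n_b$, is

$$
\langle1/\rho+\rho f^2\rangle-2\langle yf\rangle-\langle y-f\rangle^2 .
$$

Again the part that depends on $\rho$ contains no labels. Let $e$ be the residual from regressing $f^2$ on $(1,f)$ over the pool. Taking $\rho=1-te$ lowers this expression by $t\langle e^2\rangle+O(t^2)$. This version of PPI is therefore dominated as soon as the predictions take three values.

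**A general criterion.** Tuned baselines are compared through their asymptotic variances. We therefore pass to i.i.d. data and treat the distribution of $X$ as known. Let $\pi(x)$ be bounded away from $0$ and $1$.

Let $s$ range over a compact metric space. It indexes a predictor $f_s(x)$ and a weight $b_s(x)$, both uniformly bounded and continuous in $s$. Define

$$
V_s(g,q)=\mathbb E\big[b_s(X)^2\,w(q(X))\,(Y-g(X))^2\big].
$$

The index stands for whatever is settled only after sampling, so one rule $q$ must serve every $s$. It may be a tuning parameter. It may also be the unknown target of a general M-estimation problem. In that case we extend the loss affinely in $y$ and take $s=(\theta,h)$ and $b_s(x)=\frac12h^\top\{\nabla\ell_\theta(x,1)-\nabla\ell_\theta(x,-1)\}$, for unit vectors $h$.

Below, $\operatorname{clip}$ denotes projection onto $[-1,1]$.

**Theorem 3** (Simultaneous repair). *Exactly one of the following holds.*

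1. *There are $\Gamma>0$ and a rule $q$, bounded away from $0$ and $1$ with $\mathbb Eq=\mathbb E\pi$, such that the predictors $g_s=\operatorname{clip}(f_s\,w(\pi)/w(q))$ satisfy*
$$V_s(g_s,q)\le V_s(f_s,\pi)-\Gamma$$
*for every $s$ and every distribution of $Y$ given $X$.*

2. *There are $\lambda\ge0$ and a probability measure $\nu$, concentrated on those $s$ for which $|f_s|\le1$ almost surely on $\{b_s\ne0\}$, such that*
$$\int b_s^2(1-f_s^2)\,d\nu(s)=\lambda\pi^2\quad\text{almost surely}.$$

*In the second case, no other predictors or rule within the budget achieve the inequality in the first.*

For mean estimation, the baselines of interest have asymptotic variance

$$
\operatorname{Var}(Y)+\min_\beta\mathbb E\big[w(\pi)(Y-f-\beta^\top z)^2\big]. \tag{7}
$$

The choice $z=f$ gives power tuning [2]. The choice $z=\pi$ gives Hájek's variance [7] for conditional Poisson sampling, the fixed-size design used in [16]. The choice $z=(f,\pi)$ combines the two.

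**Corollary 1.** *Suppose that either*

1. *$\pi$ is uniform, $z=\pi$, and the support of $f(X)$ contains three points; or*
2. *$\pi$ has the form (5) with $\alpha'>0$, $z=(f,\pi)$, and the support of $f(X)$ contains three positive and three negative points.*

*Then there is an active estimator with tuned predictions and the same expected budget that is asymptotically normal, with variance at most (7) minus $\Gamma$. Here $\Gamma>0$ does not depend on the distribution of $Y$ given $X$.*

Theorem 3 also marks the limits of the phenomenon. Power tuning with *uniform* sampling falls in its second case, because the family contains the zero predictor. So does any family rich enough to contain $\sqrt{1-\pi^2}$. In particular, no gain is guaranteed over a fully nonparametric refit of the predictions.

## 7 The size of the gain

We return to a fixed pool, binary labels and the PPI baseline. The numbers below are evaluations of (1) and (3); we report no experiments.

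Let $p=0.1$. Suppose the model predicts $0$ on one fifth of the pool and $\pm1$ elsewhere, and that a fraction $\varepsilon$ of the confident predictions are wrong.

| Method | Probability on uncertain points | Probability on confident points | Confident prediction | Risk |
|---|---|---|---|---|
| PPI | $0.1$ | $0.1$ | $\pm1$ | $1.80+28.8\varepsilon$ |
| Active rule of [20], mixed equally with uniform | $0.3$ | $0.05$ | $\pm1$ | $0.47+60.8\varepsilon$ |
| A repair of PPI using (2) | $0.16$ | $0.085$ | $\pm51/61$ | $1.28+28.8\varepsilon$ |

The active rule does best for small $\varepsilon$, but loses to PPI once $\varepsilon>1/24$. The repair beats PPI at every error rate, by $29\%$ when $\varepsilon=0$.

Diffuse predictions give less. Suppose they are spread uniformly on $[-1,1]$ and $p\to0$. Then (4) gives $q_i/p\to(f_i^2+1/\sinh^2 1)^{-1/2}$ and $p\Gamma\to4/3-\coth1$. For a correct model this is $3\%$ of the risk, where the oracle would save $7.5\%$.

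How much can be saved when the model is correct, if nothing may be lost when it is wrong? Call a procedure *safe* if its guaranteed gain is nonnegative, and *nonadaptive* if the labeled set depends only on the seed. Draw the labels independently with means $f_i$, and put

$$
r=\frac{\mathbb E R(y)}{w(p)},\qquad v=\langle1-f^2\rangle .
$$

PPI has $r=v$, and a sharp model has small $v$.

**Theorem 4** (Sharp exponents). *Suppose $p\le v/4$.*

1. *Every safe pair has $r\ge v^{4/3}/12$. Every safe nonadaptive procedure has $r\ge v^{3/2}/7$.*
2. *Suppose a fraction $v\le1/100$ of the predictions are $0$, the rest are split equally between $\pm1$, and $n_b\ge2$. Then some safe pair has $r\le3v^{4/3}$, and some safe nonadaptive procedure has $r\le5v^{3/2}$.*

In the second part, the oracle has $r$ of order $v^2$, so it improves on PPI by a factor of order $1/v$. Without any risk of doing worse, the active estimator can obtain the cube root of that factor. Allowing dependent labeling decisions raises this to the square root.

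## A Proofs

### A.1 Two tools

We use Fan's minimax theorem [5] in the following form. Let $\mathcal K$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal D$ be a convex set. If a real function $\Psi$ on $\mathcal K\times\mathcal D$ is affine and continuous in its first argument and concave in its second, then $\sup_{\mathcal D}\min_{\mathcal K}\Psi=\min_{\mathcal K}\sup_{\mathcal D}\Psi$.

The second tool is the sequential form of the Godambe–Joshi inequality.

**Lemma A.1.** *Let the labels be independent, with means $\mu_i$ and variances $\sigma_i^2$. For a procedure that is unbiased for $\langle xy\rangle$, let $\bar q_i$ be the overall probability that label $i$ is collected. Then, for $A\succeq0$ and $a_i=x_i^\top Ax_i$,*

$$
\mathbb E\operatorname{tr}(AR(y))\ge\frac1n\sum_{i:\,a_i\sigma_i^2>0}a_i\sigma_i^2\,w(\bar q_i).
$$

*Proof.* By additivity we may take $A=hh^\top$, and we may assume that the left side is finite. Let $b_i=h^\top x_i$ and $S=\sum_ib_iy_i$, and let $T$ be the procedure's unbiased estimate of $S$. Let $\xi_i$ indicate that label $i$ is collected, and put $\epsilon_i=y_i-\mu_i$.

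Changing $y_i$ does not affect the run until label $i$ is collected. Hence $\xi_i$ and $(T-S+b_iy_i)(1-\xi_i)$ are functions of the seed and the other labels. Unbiasedness gives $\mathbb E[(T-S)\epsilon_i]=0$, so

$$
\mathbb E[(T-S)\epsilon_i\xi_i]=-\mathbb E[(T-S)\epsilon_i(1-\xi_i)]=b_i\sigma_i^2(1-\bar q_i).
$$

In particular, $\bar q_i>0$ whenever $b_i\sigma_i\neq0$. For such $i$, set $Z_i=b_i\epsilon_i(\xi_i/\bar q_i-1)$. Then

$$
\mathbb E[(T-S)Z_i]=b_i^2\sigma_i^2w(\bar q_i)=\mathbb EZ_i^2 .
$$

The $Z_i$ are orthogonal. For $i\ne j$, the variable $\epsilon_j\xi_i$ does not depend on $y_i$, so $\mathbb E[\epsilon_i\epsilon_j\xi_i]=0$. The event that both labels are collected, with $i$ after $j$, also does not depend on $y_i$. Splitting by the order of collection gives $\mathbb E[\epsilon_i\epsilon_j\xi_i\xi_j]=0$.

Therefore $0\le\mathbb E(T-S-\sum_iZ_i)^2=\mathbb E(T-S)^2-\sum_i\mathbb EZ_i^2$. Divide by $n$. ∎

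### A.2 Proof of Theorem 1

First consider any pair with $\sum_iq_i=n_b$, $|g_i|<1$ and $q_i=\min\{1,\sqrt{(1-g_i^2)/\lambda}\}$. Draw independent labels with means $g_i$. The pair's expected risk is $\langle(1-g^2)w(q)\rangle$.

Each $q_i$ minimizes $(1-g_i^2)/t+\lambda t$ over $t\in(0,1]$. Hence $q$ minimizes $\langle(1-g^2)w(\cdot)\rangle$ within the budget. By Lemma A.1, no procedure has smaller expected risk. Every label vector has positive probability, so the pair is admissible. A coherent baseline whose predictions are not all $\pm1$ has this form.

Now suppose the baseline is incoherent. The function $\gamma_i$ tends to $-\infty$ at $0$, and also at $1$ unless $f_i=0$. Together with strict concavity, this gives a unique maximizer $q$. There is a multiplier $\lambda$ such that $\gamma_i'(q_i)=\lambda$ when $q_i<1$, and $\gamma_i'(1)\ge\lambda$ when $q_i=1$. By (4) and incoherence, $q\ne\pi$. Thus $\Gamma>0$, and (3) gives the first claim.

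Let $\kappa=\min_i\pi_i$. Since the budgets agree, there are $j,k$ with $q_j<\pi_j$ and $q_k>\pi_k$. Consequently,

$$
0\le\gamma_j'(\pi_j)<\lambda<\gamma_k'(\pi_k)\le\kappa^{-2}.
$$

Equation (4) now gives $|g_i|<1$ and the stated form of $q_i$. If $q_i\le\pi_i$, it also gives

$$
q_i^{-2}=\lambda+\frac{w_i^2f_i^2}{(1-q_i)^2}\le\kappa^{-2}+\pi_i^{-2}\le2\kappa^{-2}.
$$

This proves the second claim. The third follows from the first part of the proof. ∎

### A.3 Proof of Proposition 1

If the realized pool is coherent, we leave the pair unchanged and set $\Gamma=0$. Let $\gamma_x$ be the function in (3) at the instance $x$. For $\lambda\in[0,\kappa^{-2}]$, define

$$
G_\lambda(x)=\max_q\{\gamma_x(q)-\lambda(q-\pi(x))\}.
$$

This function is nonnegative, uniformly bounded and $1$-Lipschitz in $\lambda$. We have $\Gamma\le\frac1n\sum_iG_\lambda(X_i)$ for every $\lambda$, with equality at the multiplier. That multiplier lies in $[0,\kappa^{-2}]$, by Section A.2 or, for a coherent pool, by (4). The uniform law of large numbers gives

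$$
\Gamma\to\Gamma_\infty=\min_\lambda\mathbb EG_\lambda(X).
$$

Now $G_\lambda(x)=0$ only if $(1-f(x)^2)/\pi(x)^2=\lambda$. Hence $\Gamma_\infty>0$.

Condition on all instances and labels. By Theorem 1, the repaired increments are independent and uniformly bounded, and

$$
R_{g,q}(Y)=R_{f,\pi}(Y)-\Gamma\ \to\ \sigma_*^2-\operatorname{Var}(Y)-\Gamma_\infty
$$

almost surely. By Lindeberg's theorem, the conditional characteristic function of $\sqrt n(\hat\theta-\langle Y\rangle)$ converges to that of a centered normal with this variance. The limit is nonrandom. Combining it with the ordinary central limit theorem for $\sqrt n(\langle Y\rangle-\theta^*)$ proves asymptotic normality.

Finally, $\langle\tilde y^2\rangle$ has conditional mean $1+R_{g,q}(Y)$ and conditional variance $O(1/n)$. Subtracting $\hat\theta^2$ proves consistency of the variance estimate. ∎

### A.4 Proof of Theorem 2

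Suppose a procedure guarantees gain $t$, and draw labels independently from the $P_i$. Since $\sum_i\bar q_i\le n_b$, Lemma A.1 gives

$$
t\le\mathbb E\operatorname{tr}\{A(R_{f,\pi}-R)\}\le\Phi(A,P).
$$

(If some $\bar q_i$ vanish, approximate $\bar q$ by its mixtures with $\pi$.)

For the reverse inequality, parametrize pairs with $q_i<1$ by $\omega_i=w(q_i)>0$ and $c_i=\omega_ig_i$. The budget constraint $\sum_i(1+\omega_i)^{-1}\le n_b$ defines a convex set $\mathcal D$. Put

$$
\Psi=\frac1n\sum_ia_i\,\mathbb E_{P_i}\Big[w_i(y_i-f_i)^2-\omega_iy_i^2+2c_iy_i-\frac{c_i^2}{\omega_i}\Big].
$$

This is concave in $(\omega,c)$ and linear in the vector $(a_i,\ a_i\mathbb E_{P_i}y_i,\ a_i\mathbb E_{P_i}y_i^2)_{i\le n}$. These vectors form a compact set $\mathcal K$. The set is convex: to mix $(A,P)$ and $(A',P')$ with weights $u$ and $1-u$, mix the matrices with those weights, and mix $P_i,P_i'$ with weights proportional to $ua_i$ and $(1-u)a_i'$.

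For a fixed pair, $\min_{\mathcal K}\Psi$ is attained at point masses and equals the pair's guaranteed gain. For fixed $(A,P)$, we have $\sup_{\mathcal D}\Psi=\Phi(A,P)$, because $g_i=\mu_i$ is optimal. By Fan's theorem, the supremum of the guaranteed gains of pairs is $\min\Phi$.

To see that it is attained, take a maximizing sequence. Its risks are bounded and $x_i\ne0$, so $\omega_i(y-g_i)^2$ is bounded for two distinct values $y\in\mathcal Y$. Hence each $\omega_i$ is bounded, and converges along a subsequence. Where the limit is positive, $g_i$ converges along a further subsequence. Where it is zero, set $q_i=1$, which removes a positive semidefinite term from the risk. The resulting pair meets the budget and guarantees gain $\Gamma$.

Finally, $\Phi$ is the sum of two nonnegative terms:

$$
\langle a\,w(\pi)(\mu-f)^2\rangle\qquad\text{and}\qquad\langle a\sigma^2w(\pi)\rangle-\inf_q\langle a\sigma^2w(q)\rangle .
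$$

The first vanishes exactly when $a_i(\mu_i-f_i)=0$ for all $i$. The second vanishes exactly when $\pi$ solves the convex minimization over $q$. Since $0<\pi_i<1$, this is equivalent to $a_i\sigma_i^2/\pi_i^2$ being constant. ∎

### A.5 Proof of Theorem 3

Fix an instance, and write $w=w(\pi)$ and $\omega=w(q)$. For a real prediction $f$, define

$$
\bar\gamma(q,f)=\min_{|\mu|\le1}\{w(1-2\mu f+f^2)-\omega(1-\mu^2)\}.
$$

The unique minimizer is $g=\operatorname{clip}(wf/\omega)$. For $y=\pm1$, direct expansion gives

$$
w(y-f)^2-\omega(y-g)^2-\bar\gamma(q,f)=2(g-y)(wf-\omega g)\ge0. \tag{8}
$$

As a minimum of concave functions, $\bar\gamma$ is concave in $q$. Its derivative in $q$ is $(1-g^2)/q^2$, and $\bar\gamma(\pi,f)=w\cdot(f-\operatorname{clip}f)^2$.

Let $G(q,s)=\mathbb E[b_s^2\,\bar\gamma(q,f_s)]$. Here $q$ ranges over the convex set of rules that are bounded away from $0$ and $1$ and have $\mathbb Eq=\mathbb E\pi$. The function $G$ is concave in $q$ and continuous in $s$.

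If the first alternative fails, (8) implies $\sup_q\min_sG(q,s)\le0$. Apply Fan's theorem to the weakly compact set of probability measures on the index space. It yields $\nu$ with $\int G(q,s)\,d\nu\le0$ for every $q$.

Since $G(\pi,s)\ge0$, the measure $\nu$ is concentrated where $G(\pi,s)=0$, which is the stated set. Also, $\pi$ maximizes $\int G(\cdot,s)\,d\nu$. Differentiate along $\pi+th$, for a bounded function $h$ with $\mathbb Eh=0$. Dominated convergence gives

$$
\mathbb E\Big[\frac h{\pi^2}\int b_s^2(1-f_s^2)\,d\nu\Big]=0 .
$$

As $h$ is arbitrary, the second alternative holds.

Conversely, assume the second alternative. Take any rule with $\mathbb Eq\le\mathbb E\pi$ and any predictors $g_s$. For $\nu$-almost every $s$, labels with $\mathbb E[Y\mid X]=\operatorname{clip}f_s(X)$ give

$$
V_s(g_s,q)-V_s(f_s,\pi)\ge\mathbb E[b_s^2(1-f_s^2)(1/q-1/\pi)] .
$$

The right side has $\nu$-average $\lambda\mathbb E[\pi^2/q-\pi]\ge\lambda\mathbb E[\pi-q]\ge0$. It therefore cannot be at most $-\Gamma<0$ for all $s$. ∎

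### A.6 Proof of Corollary 1

In both cases the coordinates of $z$ are linearly independent. The minimizer in (7) is

$$
\beta^*=\mathbb E[w(\pi)zz^\top]^{-1}\,\mathbb E[w(\pi)z(Y-f)],
$$

which lies in a fixed compact ball for all label distributions. Apply Theorem 3 on this ball, with $b_\beta=1$ and $f_\beta=f+\beta^\top z$. The second alternative would require

$$
\int f_\beta^2\,d\nu+\lambda\pi^2=1 \tag{9}
$$

on the support of $f(X)$.

In the first case, (9) is a monic quadratic equation in $f$, so it cannot hold at three points.

In the second case, write $f_\beta=c_1f+c_2\pi$. On each half-line, the left side of (9) is a polynomial in $f$ of degree at most two. Its quadratic coefficients on the two half-lines are

$$
\int(c_1\mp\alpha'c_2)^2\,d\nu+\lambda\alpha'^2 .
$$

Three solutions on each half-line force both coefficients to vanish. Then $\lambda=0$ and $c_1=c_2=0$ almost surely, contradicting (9).

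The first alternative therefore holds. Sample with its rule $q$, and estimate $\beta^*$ consistently by replacing $Y-f$ with $(Y-f)\xi/q$ in the empirical version of its formula. The increments $g_\beta+(Y-g_\beta)\xi/q$ have mean $\theta^*$ for every $\beta$, and they are bounded and Lipschitz in $\beta$. For such a finite-dimensional class, inserting a consistent estimate of $\beta$ changes the centered empirical mean by $o_P(n^{-1/2})$ [17, Example 19.7 and Lemma 19.24]. The estimator is thus asymptotically normal with variance $\operatorname{Var}(Y)+V_{\beta^*}(g_{\beta^*},q)$, which is at most (7) minus $\Gamma$. ∎

### A.7 Proof of Theorem 4

Write $w=w(p)$ and $\sigma_i^2=1-f_i^2$.

**Lower bounds.** A nonadaptive procedure has inclusion probabilities $p\rho_i$ that do not depend on the labels, with $\langle\rho\rangle\le1$. Unbiasedness forces $\rho_i>0$. Let $\omega_i=w(p\rho_i)$ and $\delta_i=(1-\rho_i)_+$. Where $\delta_i>0$, we have $\omega_i\ge w/\rho_i\ge(1+\delta_i)w$.

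Since $\langle(\rho-1)_+\rangle\le\langle\delta\rangle$, we also have $\langle\sigma^2\rho\rangle\le v+\langle\delta\rangle$. Lemma A.1, the bound $w\le1/p$ and the Cauchy–Schwarz inequality give

$$
r\ge\langle\sigma^2/\rho\rangle-pv\ge\frac{v^2}{v+\langle\delta\rangle}-\frac{v^2}4. \tag{10}
$$

It remains to bound the displaced budget $\langle\delta\rangle$ using safety.

Draw independent labels with means $\mu_i=(1-\delta_i/2)f_i$. Safety and Lemma A.1 imply

$$
\big\langle(\omega-w)(1-\mu^2)-w\cdot(\mu-f)^2\big\rangle\le0 .
$$

Where $\delta_i>0$, we have $1-\mu_i^2\ge3\delta_i/4$ and $(\mu_i-f_i)^2\le\delta_i^2/4$, so the summand is at least $w\delta_i^2/2$. Elsewhere it is at least $-w\sigma_i^2$. Thus $\langle\delta\rangle^2\le\langle\delta^2\rangle\le2v$. Substituting in (10) and using $v\le1$,

$$
r\ge\Big(\frac1{1+\sqrt2}-\frac14\Big)v^{3/2}\ge\frac{v^{3/2}}7 .
$$

For a safe pair $(g,q)$, instead draw fair signs on $D=\{i:\delta_i>0\}$ and labels with means $f_i$ elsewhere. On $D$, the expected excess risk of a point is

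$$
\omega_i(1+g_i^2)-w\cdot(1+f_i^2)\ge w\cdot(\delta_i-2|g_i-f_i|).
$$

Off $D$, it is at least $-w\sigma_i^2$. The definition of $r$ gives $\langle\mathbf 1_D(g-f)^2\rangle\le r$. Safety therefore implies $\langle\delta\rangle\le v+2\sqrt r$.

If $r>v^{4/3}/4$, there is nothing to prove. Otherwise $v+\langle\delta\rangle\le3v^{2/3}$, and (10) gives $r\ge v^{4/3}/12$.

**Upper bounds.** Let $0<\delta\le0.05$. Sample the confident points with probability $q=p(1-\delta)$. Sample the other points independently with probability $p\rho$, where $v\rho=v+\delta(1-v)$, and keep their prediction at $0$. This meets the budget, and $p\rho\le1/4$.

The points with prediction $0$ contribute at most $wv/\rho\le wv^2/\delta$ to the risk, whatever their labels. Under PPI they contribute $wv$. On the confident points, $\omega=w(q)$ satisfies

$$
0\le\omega-w=\frac{w\delta}{(1-p)(1-\delta)}\le1.1\,w\delta .
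$$

For the pair, take $\delta=v^{2/3}$ and use the predictions (2). A correctly predicted confident point has variance $(\omega-w)^2/\omega\le2w\delta^2$. Hence $r\le2\delta^2+v^2/\delta=3v^{4/3}<v$. By (3), the gain does not depend on the labels, so the pair is safe.

For the nonadaptive procedure, take $\delta=\sqrt v/5$ and keep the original predictions. Each confident class has $N=(1-v)n/2$ points. Independently in each class, draw a simple random sample whose size is $Nq$, randomly rounded to a neighboring integer without changing its mean. The size has variance at most $1/4$, and $Nq(1-q)\ge1/2$. For distinct $i,j$ in one class, this gives

$$
\operatorname{Cov}(\xi_i,\xi_j)\le\frac{1/4-Nq(1-q)}{N(N-1)}\le-\frac{q(1-q)}n .
$$

Suppose a class contains $n\varepsilon$ errors. Their residuals are equal and have magnitude $2$. The excess of the class's risk over its risk under PPI is therefore at most

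$$
4\varepsilon(\omega-w)-4w\varepsilon\Big(\varepsilon-\frac1n\Big)\le w\cdot\Big(1.1\delta+\frac1n\Big)^2\le\frac{wv}4,
$$

where we used $1/n=p/n_b\le v/8$.

The two classes lose at most $wv/2$ in total. The points with prediction $0$ gain at least $w\cdot(v-5v^{3/2})\ge wv/2$. The procedure is therefore safe. When the model is correct, the confident points contribute no variance, and $r\le5v^{3/2}$. ∎
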